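# Equilibrium selection by uncoordinated Tikhonov regularization in monotone stochastic variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the iterative Tikhonov method with random constraint projections for a monotone stochastic variational inequality whose variables are divided among several players. Its convergence theory requires asymptotically identical stepsizes and regularization parameters. We ask which solution, if any, is reached when player $i$ uses stepsizes of order $k^{-a_i}$ and regularization parameters of order $k^{-b_i}$, subject only to the private conditions $a_i>1/2$, $b_i>0$ and $a_i+b_i<1$. If the feasible set is polyhedral and the problem is piecewise affine or weakly sharp, the iterates converge almost surely, with an explicit mean square rate, to the *lexicographic* least-norm solution: the players minimize their own norms over the solution set one after another, in increasing order of $b_i$. If the data are subanalytic and the solution set is bounded, the iterates still converge almost surely to a deterministic solution. That solution may depend on the stepsizes and may differ from the limit of the Tikhonov sequence. Finally, the method converges on every solvable monotone Lipschitz problem if and only if the exponents $b_i$ coincide. Otherwise it can oscillate or be unbounded, even for smooth convex minimization in the plane.

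**Key words:** Stochastic variational inequalities, Tikhonov regularization, equilibrium selection, o-minimal structures

**Mathematics Subject Classification:** 90C15, 90C33, 91A26.

## 1 Introduction

Let $X=X^1\times\cdots\times X^m\subset\mathbb R^N$ be a product of closed convex sets, and let $T(x)=\mathbb E[F(v,x)]$ be a monotone operator accessible through samples of $v$. The problem $\mathrm{VI}(T,X)$ asks for $x^*\in X$ with

$$\langle T(x^*),x-x^*\rangle\ge0\qquad\text{for all }x\in X. \tag{1}$$

We call its solution set $X^*$. In a monotone Nash game, the block $x_i$ is the strategy of player $i$ and $X^*$ is the set of equilibria.

In the iterative Tikhonov method, player $i$ moves with stepsize $\alpha_{k,i}$ against the direction $F_i(v^k,x^k)+\epsilon_{k,i}x_i^k$, and then projects. The vanishing term $\epsilon_{k,i}x_i^k$ stabilizes the iteration and selects a point of $X^*$. Each player regularizes only its own variable. This paper studies how those separate choices combine when the players have not agreed on them.

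### 1.1 Deterministic regularization methods

The solution of $\mathrm{VI}(T+\epsilon I,X)$ tends to the least-norm point of $X^*$ as $\epsilon\downarrow0$ (see [7], Chapter 12). Evolution equations with one vanishing parameter are analyzed in [5], [1] and [2]. For several parameters of different orders, the closest work we know is that of Cabot [3], who obtains hierarchical minimization of convex functions by a proximal method with a common stepsize.

In linear algebra, weighted least squares solutions with widely separated weights approach *layered* least squares solutions [24], [14]. This rests on a theorem of Stewart [21] and Todd [23], which we also use.

### 1.2 Stochastic approximation methods

Player-dependent parameters were considered by Kannan and Shanbhag [12], and in the stochastic case by Koshal, Nedić and Shanbhag [15]; see also [16]. Iusem, Jofré and Thompson [10], [11] combined this scheme with the random constraint projections of [25]. All these analyses of player-dependent parameters impose a coordination condition. In particular, Assumption 14 of [10] implies

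$$\frac{\alpha_{k,\max}-\alpha_{k,\min}}{\alpha_{k,\min}\epsilon_{k,\min}}\to0,\qquad \frac{\epsilon_{k,\max}}{\epsilon_{k,\min}}\to1. \tag{2}$$

For parameters which decay as powers of $k$, (2) forces all players to use the same exponents and the same leading coefficients. The proof in [10] shows that the iterates follow the *Tikhonov sequence* $\{t^k\}$ of exact solutions of the regularized problems. The recent random projection method of [22] uses one pair of sequences for all players.

Unrelated stepsizes have been studied for other dynamics. The paper [4] gives local results for gradient play, and [9] treats adaptive optimistic methods with exact gradients. Neither concerns selection by regularization.

### 1.3 Our results

We keep Algorithm 2 of [10] and remove every condition linking two players. Each player chooses its own coefficients and its own exponents $a_i>1/2$, $b_i>0$ with $a_i+b_i<1$. We prove the following almost sure statements.

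a) If the $b_i$ coincide, the iterates converge to a weighted least-norm solution, whatever the stepsizes. If they differ and $X^*$ is bounded, the distance to $X^*$ still tends to zero (Theorem 3).

b) For subanalytic problems with bounded $X^*$, the iterates converge to a deterministic solution (Theorem 4).

c) For piecewise affine or weakly sharp problems over a polyhedron, they converge to the lexicographic least-norm solution, whether or not $X^*$ is bounded (Theorem 5). This covers zero-sum matrix and polymatrix games, convex quadratic programs and monotone linear complementarity problems.

d) Whenever two of the $b_i$ differ, the structural hypotheses in (b) and (c), and the boundedness in (b), cannot be omitted (Theorem 6). In (b), exchanging the stepsizes of two players can change the limit (Theorem 7).

The last fact shows that $x^k-t^k\to0$ is false in general, so a different comparison sequence is needed. We show that the iterates follow any bounded, sufficiently accurate solution of an implicit deterministic recursion. We then construct such a solution by finitely many corrections of $\{t^k\}$.

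The comparison uses a norm weighted by inverse stepsizes, as do the energies in [9], and it treats infeasibility as in [25] and [10]. The corrections resemble the iterative construction of slow manifolds in singular perturbation theory (see [13]). Here the regularized problems become singular and are not smooth, and o-minimality supplies the missing derivative estimates. Our results are restricted to power-law parameters, and we do not claim that the rates are optimal.

### 1.4 Some preliminaries and notation

We write $\Pi_Y$, $\mathrm d(\cdot,Y)$ and $\mathbb N_Y$ for the projection, distance and normal cone associated with a closed convex set $Y$. For a positive diagonal matrix $D$, put $\|x\|_D^2=\langle Dx,x\rangle$. The letters $c,C$ denote positive deterministic constants which may change from line to line. Estimates in $k$ or $t$ are meant for large values of these variables.

If $M_0$ is maximal monotone, its resolvent $J_D$ is defined by

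$$y=J_D(z)\iff D(z-y)\in M_0(y).$$

It is defined everywhere, is nonexpansive for $\|\cdot\|_D$, and fixes the zeros of $M_0$. For continuous monotone $T$, the operator $M:=T+\mathbb N_X$ is maximal monotone, its graph is closed, and $M^{-1}(0)=X^*$. If $X^*$ is nonempty and bounded, then $M^{-1}$ is bounded on a neighborhood of $0$. These facts can be found in [20], Chapter 12.

The next lemma combines the Robbins–Siegmund theorem with Chung's lemma (see [18], Section 2.2).

**Lemma 1.** *Let $U_k\ge0$ be integrable and adapted to $\{\mathcal F_k\}$. Suppose that $\mathbb E[U_{k+1}|\mathcal F_k]\le(1-ck^{-s})U_k+Ck^{-s'}$ with $0<s<1<s'$. Then $U_k\to0$ a.s. and $\mathbb E[U_k]=O(k^{s-s'})$.*

"Definable" will always refer to the structure in the following theorem.

**Theorem 1** ([17]; see also [6]). *There is an o-minimal expansion of the real field in which all bounded subanalytic sets and all functions $t\mapsto t^r$ ($t>0$, $r\in\mathbb R$) are definable. Every definable $f:(t_0,\infty)\to\mathbb R$ either vanishes for large $t$ or satisfies $f(t)\sim\lambda t^r$ for some $\lambda\ne0$ and $r\in\mathbb R$.*

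Semialgebraic sets are definable, as are sets described by first order formulas involving definable sets. A definable function of one variable is eventually $C^1$, has a definable derivative, and has a limit in $[-\infty,\infty]$ at infinity [6].

**Lemma 2.** *If $f$ is definable and $f(t)\sim\lambda t^r$ with $\lambda\neq0$, then $t\,(f(t)-f(t-1))/f(t)\to r$.*

*Proof.* The definable function $tf'(t)/f(t)$ has a limit. By l'Hôpital's rule, this limit equals $\lim\log|f(t)|/\log t=r$. Apply the mean value theorem, noting that $f(s)/f(t)\to1$ uniformly for $s\in[t-1,t]$. □

**Theorem 2** ([21], [23]). *For every subspace $S\subset\mathbb R^N$ there is $\chi<\infty$ such that, for all positive diagonal $D$, the $\|\cdot\|_D$-orthogonal projection onto $S$ has Euclidean operator norm at most $\chi$.*

## 2 The method without coordination

### 2.1 Statement of the algorithm

Each $X^i$ is given as a finite intersection of closed convex sets $X^i_j$.

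**Algorithm 1** ([10], Algorithm 2).

1) **Initialization:** Take $x^0$ with $\mathbb E[\|x^0\|^2]<\infty$.

2) **Iterative step:** Draw a sample $v^k$ and constraint indices $\omega^k=(\omega_{k,1},\dots,\omega_{k,m})$. For $i=1,\dots,m$, set

$$x_i^{k+1}=\Pi_{X^i_{\omega_{k,i}}}\big[x_i^k-\alpha_{k,i}\big(F_i(v^k,x^k)+\epsilon_{k,i}x_i^k\big)\big]. \tag{3}$$

### 2.2 Discussion of the assumptions

Let $\mathcal F_k$ be generated by $x^0$ and all draws made before iteration $k$. The following four assumptions hold throughout the paper.

**Assumption 1.** *$T:\mathbb R^N\to\mathbb R^N$ is monotone and Lipschitz continuous, and $X^*\ne\emptyset$.*

**Assumption 2.** *There is $B>0$ such that, for all $k$ and all $\mathcal F_k$-measurable $x$,*

$$\mathbb E[F(v^k,x)|\mathcal F_k]=T(x),\qquad \mathbb E[\|F(v^k,x)\|^2|\mathcal F_k]\le B^2(1+\|x\|^2).$$

**Assumption 3.** *There is $\delta>0$ such that, for all $i,k$ and all $\mathcal F_k$-measurable $x$,*

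$$\mathbb E\big[\mathrm d^2(x_i,X^i_{\omega_{k,i}})\big|\mathcal F_k\big]\ge\delta\,\mathrm d^2(x_i,X^i).$$

These are consequences of Assumptions 1 and 10–13 of [10]. Exact projections satisfy Assumption 3 with $\delta=1$. The next assumption replaces the coordination hypothesis.

**Assumption 4.** *For each $i$,*

$$\alpha_{k,i}=\bar\alpha_i(k+C_i)^{-a_i},\qquad\epsilon_{k,i}=\bar\epsilon_i(k+C_i')^{-b_i},$$

*where $\bar\alpha_i,\bar\epsilon_i,C_i,C_i'>0$, $a_i>1/2$, $b_i>0$ and $a_i+b_i<1$.*

Put

$$a=\min_ia_i,\qquad b=\min_ib_i,\qquad\theta=\min_i(1-a_i-b_i)>0.$$

Let $\Lambda_k$ and $E_k$ be the diagonal matrices with blocks $\alpha_{k,i}^{-1}I$ and $\epsilon_{k,i}I$, respectively. The same formulas define $\Lambda_t$ and $E_t$ for real $t$. Since every $b_i$ is less than $1/2$, Assumption 4 gives

$$ck^aI\preceq\Lambda_k\preceq Ck^{1-\theta}E_k,\qquad ck^{-1/2}I\preceq E_k\preceq Ck^{-b}I, \tag{4}$$

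$$0\preceq\Lambda_{k+1}-\Lambda_k\preceq Ck^{-\theta}E_{k+1},\qquad0\preceq E_{k-1}-E_k\preceq Ck^{-1}E_k. \tag{5}$$

Let $\beta_1<\dots<\beta_L$ be the distinct values of the $b_i$, and let $I_l=\{i:b_i=\beta_l\}$. Define

$$q_l(x)=\sum_{i\in I_l}\bar\epsilon_i\|x_i\|^2,\qquad S_0=X^*,\qquad S_l=\operatorname*{argmin}_{x\in S_{l-1}}q_l(x). \tag{6}$$

Suppose that $X^*$ is bounded, or polyhedral, or that $L=1$. Then, inductively, the projection of $S_{l-1}$ onto the blocks in $I_l$ is closed and convex. So $S_l$ is nonempty and is obtained from $S_{l-1}$ by fixing these blocks. The only point $x^\dagger$ of $S_L$ is the *lexicographic least-norm solution*. It does not depend on the stepsizes.

### 2.3 Preliminary results

For a sequence $\{y^k\}$, write $w^k=y^{k+1}-y^k$ and consider the relation

$$\Lambda_kw^k+E_ky^{k+1}+u^k=r^k,\qquad u^k\in M(y^{k+1}). \tag{7}$$

We call a deterministic $\{y^k\}$ a *reference sequence* if (7) holds for large $k$ with $\{y^k\}$ and $\{u^k\}$ bounded and $r^k=O(1/k)$.

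**Proposition 1.** *If $\{y^k\}$ is a reference sequence, then $x^k-y^k\to0$ a.s. and*

$$\mathbb E[\|x^k-y^k\|^2]=O(k^{1-\theta-2a}).$$

*Proof.* By (7), $\Lambda_kw^k$ is bounded, so $w^k=O(k^{-a})$. The vectors $\nu^k:=u^k-T(y^{k+1})\in\mathbb N_X(y^{k+1})$ are also bounded. Put

$$e^k=x^k-y^k,\qquad g^k=F(v^k,x^k)+E_kx^k.$$

Then $\mathbb E[\|g^k\|^2|\mathcal F_k]\le C(1+\|e^k\|^2)$. Assumption 2 and induction show that all iterates are square integrable.

Fix $i$, and let $Y=X^i_{\omega_{k,i}}$ and $z=x_i^k-\alpha_{k,i}g_i^k$. Since $y_i^{k+1}\in Y$,

$$\|e_i^{k+1}\|^2\le\|z-y_i^{k+1}\|^2-\mathrm d^2(z,Y).$$

Moreover,

$$z-y_i^{k+1}=e_i^k-\alpha_{k,i}(g^k+\Lambda_kw^k)_i,\qquad \mathrm d^2(z,Y)\ge\tfrac12\mathrm d^2(x_i^k,Y)-\alpha_{k,i}^2\|g_i^k\|^2.$$

Expand the square, divide by $\alpha_{k,i}$ and sum over $i$. Assumptions 2 and 3 and (4) give

$$\begin{aligned}\mathbb E[\|e^{k+1}\|_{\Lambda_k}^2|\mathcal F_k]\le{}&\|e^k\|_{\Lambda_k}^2-2\langle e^k,T(x^k)+E_kx^k+\Lambda_kw^k\rangle\\&+Ck^{-a}(1+\|e^k\|^2)-ck^a\mathrm d^2(x^k,X).\end{aligned} \tag{8}$$

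By (7),

$$T(x^k)+E_kx^k+\Lambda_kw^k=T(x^k)-T(y^k)+E_ke^k-\nu^k+h^k,$$

where $h^k=T(y^k)-T(y^{k+1})-E_kw^k+r^k=O(k^{-a})$. Monotonicity gives $\langle e^k,T(x^k)-T(y^k)\rangle\ge0$. The decomposition

$$e^k=(x^k-\Pi_X(x^k))+(\Pi_X(x^k)-y^{k+1})+w^k$$

gives $\langle e^k,\nu^k\rangle\le C\mathrm d(x^k,X)+Ck^{-a}$. Since $\max_{d\ge0}(Cd-ck^ad^2)=O(k^{-a})$, we deduce from (8) that

$$\mathbb E[\|e^{k+1}\|_{\Lambda_k}^2|\mathcal F_k]\le\|e^k\|_{\Lambda_k}^2-2\|e^k\|_{E_k}^2+Ck^{-a}(1+\|e^k\|^2).$$

By (4), (5) and $a>1/2$, we have $\Lambda_k-\Lambda_{k-1}+Ck^{-a}I\preceq E_k$. Hence $V_k:=\|e^k\|^2_{\Lambda_{k-1}}$ satisfies

$$\mathbb E[V_{k+1}|\mathcal F_k]\le V_k-\|e^k\|_{E_k}^2+Ck^{-a}\le(1-ck^{\theta-1})V_k+Ck^{-a}.$$

Lemma 1 applies to $U_k=k^{-a}V_k$, with $s=1-\theta$ and $s'=2a$. This proves the result, because $U_k\ge c\|e^k\|^2$. □

Fix $y^0\in X$. With $r^k=0$, relation (7) determines $y^{k+1}$ uniquely from $y^k$. We call the result the *implicit sequence*. It need not be bounded. The next lemma estimates its increments by comparing consecutive steps, a discrete form of the velocity estimates used for Tikhonov flows (cf. [5], [2]).

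**Lemma 3.** *The implicit sequence satisfies*

$$\|y^{k+1}\|_{E_k}^2=O(k^{-b}),\qquad u^k=-E_ky^{k+1}+O(k^{-b-\theta/2}). \tag{9}$$

*In particular, $u^k=O(k^{-b})$.*

*Proof.* Fix $x^*\in X^*$ and put $d^k=y^k-x^*$. Multiply (7) by $2d^{k+1}$. Since $\langle u^k,d^{k+1}\rangle\ge0$,

$$\|d^{k+1}\|_{\Lambda_k}^2-\|d^k\|_{\Lambda_k}^2+\|d^{k+1}\|_{E_k}^2+\|y^{k+1}\|_{E_k}^2\le\|x^*\|_{E_k}^2.$$

As $\Lambda_{k+1}\preceq\Lambda_k+E_k$, summation yields

$$\sum_{k\le n}\|y^{k+1}\|_{E_k}^2\le Cn^{1-b}. \tag{10}$$

Now subtract (7) at $k-1$ from (7) at $k$, and multiply by $2w^k$. With $Q_k=\|w^k\|_{\Lambda_k}^2$, we have

$$\langle u^k-u^{k-1},w^k\rangle\ge0,\qquad2\langle\Lambda_{k-1}w^{k-1},w^k\rangle\le Q_{k-1}+Q_k.$$

Also $E_ky^{k+1}-E_{k-1}y^k=E_{k-1}w^k+(E_k-E_{k-1})y^{k+1}$. Thus (5) and Young's inequality give

$$Q_k-Q_{k-1}+\|w^k\|_{E_k}^2\le Ck^{-2}\|y^{k+1}\|_{E_k}^2.$$

Multiply by $(k-1)^2$. By (4), $(2k-1)Q_k\le Ck^{2-\theta}\|w^k\|_{E_k}^2$, so

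$$k^2Q_k-(k-1)^2Q_{k-1}+\tfrac12k^2\|w^k\|_{E_k}^2\le C\|y^{k+1}\|_{E_k}^2.$$

Summing and using (10), we obtain

$$n^2Q_n+\sum_{k\le n}k^2\|w^k\|_{E_k}^2\le Cn^{1-b}. \tag{11}$$

For $n\le k\le2n$, the norms $\|\cdot\|_{E_k}$ and $\|\cdot\|_{E_n}$ are equivalent, uniformly in $n$. By (10), some $k$ in this range has $\|y^{k+1}\|_{E_n}\le Cn^{-b/2}$. By (11) and the Cauchy–Schwarz inequality, $\sum_{k=n}^{2n}\|w^k\|_{E_n}\le Cn^{-b/2}$. The first estimate in (9) follows.

The second follows from (7), since (4) and (11) give

$$\|\Lambda_kw^k\|^2\le\|\Lambda_k\|\,Q_k\le Ck^{1-\theta-b}k^{-1-b}.$$

Finally, $\|E_ky^{k+1}\|\le\|E_k\|^{1/2}\|y^{k+1}\|_{E_k}=O(k^{-b})$. □

### 2.4 Convergence analysis

**Theorem 3.** *Suppose that $X^*$ is bounded or that $b_1=\dots=b_m$. Then the implicit sequence is a reference sequence. Almost surely, $\{x^k\}$ is bounded, $\mathrm d(x^k,X^*)\to0$, and $x_i^k\to x_i^\dagger$ for every $i\in I_1$. In particular, if $b_1=\dots=b_m$, then a.s.*

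$$x^k\to\operatorname*{argmin}_{x\in X^*}\sum_{i=1}^m\bar\epsilon_i\|x_i\|^2.$$

*Proof.* Let $\{y^k\}$ be the implicit sequence. By Lemma 3, $u^k\to0$. If $X^*$ is bounded, then $\{y^k\}$ is bounded because $M^{-1}$ is bounded near $0$. If the $b_i$ coincide, it is bounded by the first estimate in (9). So it is a reference sequence. Every cluster point $\bar y$ lies in $X^*$, because $M$ has closed graph.

Insert the second estimate of (9) into $\langle u^k,y^{k+1}-x^\dagger\rangle\ge0$. Multiply by $k^b$ and pass to the limit along a subsequence converging to $\bar y$. This gives

$$\sum_{i\in I_1}\bar\epsilon_i\langle\bar y_i,\bar y_i-x_i^\dagger\rangle\le0.$$

Hence $q_1(\bar y)\le q_1(x^\dagger)$, so $\bar y\in S_1$ and $\bar y_i=x_i^\dagger$ for $i\in I_1$. Proposition 1 transfers these conclusions to $\{x^k\}$. □

## 3 Convergence and selection with different regularization exponents

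Theorem 3 leaves open the convergence of the players outside $I_1$. Their regularization terms can be much smaller than the error in (9), so we need a more accurate description of the iterates.

### 3.1 Discussion of the assumptions

We will use one of the following two assumptions at a time.

**Assumption 5.** *$X^*$ is bounded, and both $X$ and the graph of $T$ are subanalytic.*

The second requirement holds if $T$ is semialgebraic or real analytic and $X$ is given by finitely many analytic inequalities. It implies that the intersection of the graph of $M$ with any ball is definable. Indeed, $T$ restricted to a ball is definable, and $\mathbb N_X(x)$ is given by a first order formula involving only the points of $X$ within distance one of $x$.

**Assumption 6.** *$X$ is a polyhedron, and at least one of the following holds:*

*(i) $T$ is piecewise affine, with finitely many pieces.*

*(ii) The problem is weakly sharp: for some $\rho>0$, $\langle T(x^*),x-x^*\rangle\ge\rho\,\mathrm d(x,X^*)$ whenever $x^*\in X^*$ and $x\in X$.*

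Condition (ii) is Assumption 2 of [10], where it is used for the unregularized method. Call an operator *polyhedral* if its graph is a finite union of convex polyhedra, which we call its *pieces*.

### 3.2 Preliminary results

**Lemma 4.** *Under Assumption 6, $X^*$ is a polyhedron. There are a polyhedral maximal monotone $M_0$ and $\rho>0$ such that $M_0^{-1}(0)=X^*$, and $u\in M(x)$ whenever $u\in M_0(x)$ and $\|u\|\le\rho$.*

*Proof.* In case (i), take $M_0=M$, which is polyhedral [19]. Then $X^*$ is convex and is a finite union of polyhedra, so it is a polyhedron.

In case (ii), take $x^*$ in the relative interior of $X^*$. The affine function $\langle T(x^*),\cdot-x^*\rangle$ is nonnegative on $X^*$ and zero at $x^*$, so it vanishes on $X^*$. It is positive on $X\setminus X^*$. Hence $X^*$ is a face of $X$. Take $M_0=\mathbb N_{X^*}$. If $u\in M_0(x)$, $\|u\|\le\rho$ and $x'\in X$, then

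$$\langle u,x'-x\rangle\le\langle u,x'-\Pi_{X^*}(x')\rangle\le\rho\,\mathrm d(x',X^*)\le\langle T(x),x'-x\rangle.$$

This says that $u-T(x)\in\mathbb N_X(x)$. □

We now construct the corrections. Given a maximal monotone $M_0$ with resolvents $J_D$, define for large real $t$

$$\begin{aligned}z^{(0)}(t)&=0,\qquad p^{(j)}(t)=J_{E_t}\big(z^{(j)}(t)\big),\\ z^{(j+1)}(t)&=-E_t^{-1}\Lambda_t\big(p^{(j)}(t)-p^{(j)}(t-1)\big).\end{aligned} \tag{12}$$

For $M_0=M$, the points $p^{(0)}(k)$ form the Tikhonov sequence. Each later curve solves a regularized problem whose center has been moved to compensate for the velocity of the preceding curve.

**Proposition 2.** *Suppose that the intersection of the graph of $M_0$ with each ball is definable. Suppose also that, for some $d_0>0$, the set*

$$\{J_D(z):\ \|z\|\le1,\ D\text{ diagonal},\ 0\prec D\preceq d_0I\} \tag{13}$$

*is bounded. Then each $p^{(j)}$ is bounded and definable on a half-line. If $(j+1)\theta\ge1$, then $p=p^{(j)}$ satisfies*

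$$\Lambda_t\big(p(t)-p(t-1)\big)+E_tp(t)+u(t)=O(1/t), \tag{14}$$

*where $u(t)\in M_0(p(t))$ and $u_i(t)=O(t^{-b_i})$ for every $i$.*

*Proof.* Let $f$ be a definable curve in $\mathbb R^N$. Lemma 2 and (4) give a constant $C_f$ such that

$$\big|E_t^{-1}\Lambda_t\big(f(t)-f(t-1)\big)\big|\le C_f\,t^{-\theta}|f(t)|\qquad\text{coordinatewise}. \tag{15}$$

Since it holds in each coordinate, the same bound holds in every diagonally weighted norm, however ill conditioned.

If $z^{(j)}$ is definable and tends to zero, then $p^{(j)}$ is bounded by (13). It is definable, since only a bounded part of the graph of $M_0$ is involved. Then $z^{(j+1)}$ is definable, and it is $O(t^{-\theta})$ by (15). By induction, these properties hold for all $j$.

Apply (15) to $f=p^{(j+1)}-p^{(j)}$, and use the nonexpansiveness of $J_{E_t}$:

$$\|z^{(j+2)}-z^{(j+1)}\|_{E_t}\le C_f\,t^{-\theta}\|p^{(j+1)}-p^{(j)}\|_{E_t}\le C_f\,t^{-\theta}\|z^{(j+1)}-z^{(j)}\|_{E_t}.$$

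Therefore $\|z^{(j+1)}-z^{(j)}\|_{E_t}=O(t^{-(j+1)\theta})$ for each fixed $j$.

Put $u=E_t(z^{(j)}-p^{(j)})\in M_0(p^{(j)})$. Its $i$-th block is $O(t^{-b_i})$. The left side of (14) equals $E_t(z^{(j)}-z^{(j+1)})$, which is $O(t^{-(j+1)\theta})$. □

To identify the limit in the polyhedral case, we extend Theorem 2 from projections onto subspaces to resolvents.

**Lemma 5.** *Let $M_0$ be polyhedral and maximal monotone. There are $K,d_0>0$ such that $J_D$ is $K$-Lipschitz in the Euclidean norm for every diagonal $D$ with $0\prec D\preceq d_0I$.*

*Proof.* Fix a piece $G$. The set $G-G$ is convex and symmetric, so $H=\mathbb R_+(G-G)$ is a subspace. By monotonicity, $\langle h,g\rangle\ge0$ for all $(h,g)\in H$. Let $S=\{s:(s,0)\in H\}$.

If $(h,g)\in H$ and $s\in S$, then $\langle h+\lambda s,g\rangle\ge0$ for every real $\lambda$. Thus $g\perp S$. Moreover, the linear map $(h,g)\mapsto g$ is injective on $\{(h,g)\in H:h\perp S\}$. So there is $C_G$ such that every $(h,g)\in H$ admits a decomposition

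$$h=s+h',\qquad s\in S,\qquad\|h'\|\le C_G\|g\|.$$

Let $z,z'$ belong to the polyhedron $Z_G=\{y+D^{-1}u:(y,u)\in G\}$. Put $\zeta=z-z'$, $h=J_D(z)-J_D(z')$ and $g=D(\zeta-h)$. Then $(h,g)\in H$, so $D(\zeta-h'-s)\perp S$. This means that $s$ is the $\|\cdot\|_D$-orthogonal projection of $\zeta-h'$ onto $S$. By Theorem 2,

$$\|h\|\le\chi\|\zeta\|+(\chi+1)\|h'\|\le\chi\|\zeta\|+(\chi+1)C_Gd_0(\|\zeta\|+\|h\|).$$

If $(\chi+1)C_Gd_0\le1/2$, we get $\|h\|\le(2\chi+1)\|\zeta\|$.

Choose $d_0$ and $K$ to serve for all pieces. The finitely many polyhedra $Z_G$ cover $\mathbb R^N$, so any segment splits into finitely many subsegments, each contained in one of them. Adding the corresponding estimates proves the lemma. □

Set $\beta_0=0$ and $\kappa=\min_{1\le l\le L}(\beta_l-\beta_{l-1})$.

**Lemma 6.** *Under Assumption 6, the resolvents of the operator $M_0$ of Lemma 4 satisfy $J_{E_t}(0)=x^\dagger+O(t^{-\kappa})$.*

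*Proof.* Put $y=J_{E_t}(0)$ and $u=-E_ty\in M_0(y)$. Since $J_{E_t}$ fixes $x^\dagger$, Lemma 5 shows that $y$ is bounded. Hence $u=O(t^{-b})$.

The projection of a piece onto its second factor is closed. So, for large $t$, any piece $G$ containing $(y,u)$ meets $\mathbb R^N\times\{0\}$. Hoffman's bound [8] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining system. Applied to $G\cap(\mathbb R^N\times\{0\})$, it gives $(\bar y,0)\in G$ with

$$\|y-\bar y\|\le C\|u\|=O(t^{-b}).$$

For $\lambda\in(0,1]$, the pair $(\bar y+\lambda(y-\bar y),\lambda u)$ lies in $G$. Compare it with $(x,0)$, $x\in X^*$, by monotonicity. Dividing by $\lambda$ and letting $\lambda\downarrow0$ gives $\langle u,\bar y-x\rangle\ge0$. Thus $u\in\mathbb N_{X^*}(\bar y)$. If $P_t$ denotes the resolvent of $\mathbb N_{X^*}$ with weight $E_t$, this reads

$$\bar y=P_t(\bar y-y). \tag{16}$$

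The point $x^\dagger$ minimizes $q_l$ over the polyhedron $X^*$ with the blocks in $I_1\cup\dots\cup I_{l-1}$ held fixed. All these constraints are linear. The optimality conditions therefore provide $\nu^l\in\mathbb N_{X^*}(x^\dagger)$ such that

$$\nu_i^l=-\bar\epsilon_ix_i^\dagger\quad(i\in I_l),\qquad\nu_i^l=0\quad(i\in I_{l+1}\cup\dots\cup I_L).$$

Define $\zeta=x^\dagger+E_t^{-1}\sum_lt^{-\beta_l}\nu^l$. Since $\mathbb N_{X^*}(x^\dagger)$ is a convex cone,

$$x^\dagger=P_t(\zeta). \tag{17}$$

For $i\in I_l$,

$$\zeta_i=\Big(1-\frac{\bar\epsilon_it^{-\beta_l}}{\epsilon_{t,i}}\Big)x_i^\dagger+\sum_{l'>l}\frac{t^{-\beta_{l'}}}{\epsilon_{t,i}}\,\nu_i^{l'}=O(t^{-1}+t^{-\kappa}).$$

Apply Lemma 5 to $\mathbb N_{X^*}$. By (16) and (17),

$$\|\bar y-x^\dagger\|\le C(\|\bar y-y\|+\|\zeta\|).$$

The result follows because $\kappa\le b<1$. □

### 3.3 Convergence analysis

**Theorem 4.** *Under Assumption 5, there are $x^\infty\in X^*$ and $\sigma>0$ such that $x^k\to x^\infty$ a.s. and $\mathbb E[\|x^k-x^\infty\|^2]=O(k^{-\sigma})$. Both depend only on $T$, $X$ and the parameters in Assumption 4.*

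*Proof.* Take $M_0=M$ and fix $x^*\in X^*$. If $y=J_D(z)$, nonexpansiveness gives $\|z-y\|_D\le2\|z-x^*\|_D$. For $\|z\|\le1$ and $D\preceq d_0I$, the vector $D(z-y)\in M(y)$ therefore has norm at most $2d_0(1+\|x^*\|)$. Since $M^{-1}$ is bounded near $0$, the set (13) is bounded for small $d_0$.

Let $p$ be as in (14). Then $y^{k+1}=p(k)$ defines a reference sequence. As $p$ is bounded and definable, it has a limit $x^\infty$. This limit lies in $X^*$, because $u(t)\to0$. By Theorem 1, $\|p(t)-x^\infty\|$ is eventually bounded by a negative power of $t$. Proposition 1 completes the proof. □

**Theorem 5.** *Under Assumption 6, $x^k\to x^\dagger$ a.s., and*

$$\mathbb E[\|x^k-x^\dagger\|^2]=O\big(k^{-2\kappa}+k^{1-\theta-2a}\big).$$

*Proof.* Take $M_0$ from Lemma 4. Its graph is semialgebraic, and (13) is bounded by Lemma 5. So Proposition 2 applies.

We claim that $p^{(j)}-x^\dagger=O(t^{-\kappa})$ for every $j$. Lemma 6 is the case $j=0$. If the claim holds for $j$, then (15) with $f=p^{(j)}-x^\dagger$ gives $z^{(j+1)}=O(t^{-\kappa-\theta})$. By Lemma 5,

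$$\|p^{(j+1)}-p^{(0)}\|\le K\|z^{(j+1)}\|,$$

which proves the claim for $j+1$.

Let $p,u$ be as in (14). Since $u(t)\to0$, Lemma 4 gives $u(t)\in M(p(t))$ for large $t$. Thus $y^{k+1}=p(k)$ defines a reference sequence, and Proposition 1 applies. □

As an illustration, let $m$ producers with outputs $x_i\in[0,1]$ share the cost $(x_1+\dots+x_m-d)^2$, where $0<d<m$. Under (2), each eventually supplies $d/m$. If instead $b_1<\dots<b_m$, the limit assigns the demand to producer $m$ up to capacity, then to producer $m-1$, and so on. This happens however small the differences between the exponents are.

## 4 Necessity of the assumptions

In this section the strategies are scalar, the projections are exact, and the sampling is arbitrary subject to Assumption 2. In particular, $F=T$ is allowed.

**Theorem 6.** *Let $m=2$, and take any parameters as in Assumption 4 with $b_1<b_2$. Each of the following occurs for a problem satisfying Assumption 1 in which $T$ is the gradient of a convex function.*

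*a) $T$ is semialgebraic, $X$ is polyhedral, $X^*$ is bounded, and $\{x^k\}$ converges a.s. to a solution different from $x^\dagger$.*

*b) $T$ is semialgebraic, $X=\mathbb R^2$, and $\{x^k\}$ is a.s. unbounded.*

*c) $T$ is $C^\infty$, $X$ is a compact rectangle, and a.s. the cluster points of $\{x^k\}$ fill a nondegenerate segment. The same problem serves for all such parameters.*

*Proof.* In (a) and (c), $X^*$ will be bounded and $x_1^\dagger=1$ will be interior to $X^1$. By Theorem 3 and its proof, the implicit sequence is then bounded, $y_1^k\to1$, and $x^k-y^k\to0$ a.s. From (9) and (7),

$$T_1(y^{k+1})=-(1+o(1))\,\epsilon_{k,1}, \tag{18}$$

$$y_2^{k+1}=\Pi_{X^2}\big[y_2^k-\alpha_{k,2}\big(T_2(y^{k+1})+\epsilon_{k,2}y_2^{k+1}\big)\big]. \tag{19}$$

a) Choose a rational $q\in(1,b_2/b_1)$, and set

$$Y=\{u\in\mathbb R^2:u_2\le-|u_1|^q\},\qquad T(x)=\Pi_Y(x_1-1,x_2).$$

This map is semialgebraic and nonexpansive, and it is the gradient of a convex function. Its zero set is $(1,0)+\mathbb N_Y(0)=\{1\}\times[0,\infty)$. For $R>0$, take $X=\mathbb R\times[-R,R]$. Then $X^*=\{1\}\times[0,R]$ and $x^\dagger=(1,0)$.

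Since $T$ takes values in $Y$, (18) gives

$$T_2(y^{k+1})\le-ck^{-qb_1}\le-(R+1)\epsilon_{k,2}.$$

By (19), $y_2^{k+1}\ge\min\{R,\,y_2^k+\alpha_{k,2}\epsilon_{k,2}\}$. As $\sum_k\alpha_{k,2}\epsilon_{k,2}=\infty$, we conclude that $x^k\to(1,R)$ a.s.

b) Use the same $T$ on $\mathbb R^2$. If $\{x^k\}$ is bounded with positive probability, then for some integer $R$ the event $\{\sup_k|x_2^k|\le R-1\}$ has positive probability. On that event, $\{x^k\}$ coincides with the sequence generated on $\mathbb R\times[-R,R]$ from the same initial point and samples. By (a), the latter tends to $(1,R)$ a.s., a contradiction.

c) Let $\varphi$ be $C^\infty$ and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\Phi(s)=\int_0^s\varphi$. For $j\ge1$, define

$$\delta_j=4^{-j},\qquad c_j=4^{-j^2},\qquad\psi_j(x)=\frac{1-x_1}{\delta_j}+(-1)^jx_2-2,\qquad g_j=c_j\varphi(\psi_j).$$

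The function $f=\sum_jc_j\delta_j\Phi(\psi_j)$ is convex and nonnegative. Its gradient is

$$T=\Big(-\sum_jg_j,\ \sum_j(-1)^j\delta_jg_j\Big).$$

Since $\sum_jc_j\delta_j^{-s}<\infty$ for every $s$, the map $T$ is $C^\infty$ with bounded derivatives of each order. On $X=[0,2]\times[-1,1]$, the function $f$ vanishes exactly when $x_1\ge1$. Hence $X^*=[1,2]\times[-1,1]$ and $x_1^\dagger=1$.

Let $x\in X$ and $l<j$. If $g_l(x)>0$, then $(1-x_1)/\delta_l>1$. It follows that $\psi_j(x)>1$, so $g_j(x)=c_j$ and $|T_1(x)|>c_j$. Therefore $|T_1(x)|\le c_j$ forces $g_l(x)=0$ for all $l<j$. Using $\sum_{l>j}c_l\le2c_{j+1}$, we get

$$|T_1(x)|\le c_j\ \Longrightarrow\ (-1)^jT_2(x)\ge\delta_j\big(|T_1(x)|-4c_{j+1}\big). \tag{20}$$

Put $\tau_j=\delta_jc_j$. Then $\tau_j=o(c_j)$, $c_{j+1}=o(\tau_j)$ and $\delta_j=\tau_j^{1/(j+1)}$. Let $n_j=\lceil\tau_j^{-1/b_1}\rceil$. For large $j$ and $n_j\le k\le2n_j$, (18) gives $c\tau_j\le|T_1(y^{k+1})|\le C\tau_j$. Since $b_2>b_1$, (20) yields

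$$(-1)^jT_2(y^{k+1})\ge c\,\tau_j^{1+1/(j+1)}\ge2\epsilon_{k,2}.$$

By (19), each of these steps either moves $y_2^k$ towards the endpoint $(-1)^{j+1}$ by at least $\alpha_{k,2}\epsilon_{k,2}$, or places it at that endpoint. The sum of these amounts is at least $cn_j^\theta$, which exceeds $2$ for large $j$. So $y_2^{2n_j+1}=(-1)^{j+1}$. Since $w^k\to0$, the cluster set is $\{1\}\times[-1,1]$. □

**Corollary 1.** *Fix parameters as in Assumption 4. Algorithm 1 converges a.s. on every problem satisfying Assumptions 1–3 if and only if $b_1=\dots=b_m$.*

*Proof.* Sufficiency is Theorem 3. For necessity, apply Theorem 6(c) to two players with different exponents, and constrain all remaining coordinates to be zero. □

Finally, we show that the corrections in (12) can change the limit, although their centers $z^{(j)}(t)$ tend to zero.

**Theorem 7.** *Let $m=3$, $\alpha_{k,i}=(k+1)^{-a_i}$ and $\epsilon_{k,i}=(k+1)^{-b_i}$, with $(b_1,b_2,b_3)=(0.05,0.05,0.3)$. There is a problem on $X=\mathbb R^3$, satisfying Assumptions 1 and 5, whose Tikhonov sequence tends to $(1,1,0)$, while a.s.*

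$$x^k\to\begin{cases}(1,1,-1)&\text{if }(a_1,a_2,a_3)=(0.92,0.6,0.6),\\(1,1,1)&\text{if }(a_1,a_2,a_3)=(0.6,0.92,0.6).\end{cases}$$

*Proof.* Both choices satisfy Assumption 4. Write $s_i=\Pi_{[0,1/6]}(1-x_i)$ for $i=1,2$, and $\pi=\Pi_{[-1,1]}(x_3)$. Define

$$T(x)=\big(x_1-1,\ \ x_2-1,\ \ s_1^4-s_2^4+9(s_1^6+s_2^6)\pi+x_3-\pi\big).$$

This map is semialgebraic and Lipschitz continuous. Almost everywhere,

$$|\partial_iT_3|\le4s_i^3+54s_i^5\le6s_i^3\quad(i=1,2),\qquad\partial_3T_3\ge9(s_1^6+s_2^6).$$

Thus $(\partial_1T_3)^2+(\partial_2T_3)^2\le4\,\partial_3T_3$. So the symmetric part of the Jacobian is positive semidefinite almost everywhere, and $T$ is monotone. We have $X^*=\{(1,1)\}\times[-1,1]$. Direct substitution shows that $t^k=(1+\epsilon_{k,1})^{-1}(1,1,0)$.

Take the first choice of stepsizes, and let $p,u$ be as in the proof of Theorem 4. Here $u=T(p)$. For $i=1,2$, put $\eta_i=1-p_i$. Equation (14) becomes

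$$(1+\epsilon_{t,1})\,\eta_i(t)=\epsilon_{t,1}+\alpha_{t,i}^{-1}\big(\eta_i(t-1)-\eta_i(t)\big)+O(1/t).$$

By Lemma 2, the second term on the right is $o(|\eta_i(t)|)$, so $\eta_i(t)\sim t^{-0.05}$. A second use of Lemma 2 shows that this term is asymptotic to $0.05\,t^{a_i-1.05}$. Subtracting the two equations gives

$$\eta_1-\eta_2\sim0.05\,t^{-0.13},\qquad\eta_1^4-\eta_2^4\sim0.2\,t^{-0.28}.$$

For large $t$ we have $s_i=\eta_i$ at $p(t)$. Both $\eta_1^6+\eta_2^6$ and $T_3(p)=u_3$ are $O(t^{-0.3})$. The formula for $T_3$ therefore forces

$$p_3-\Pi_{[-1,1]}(p_3)\sim-0.2\,t^{-0.28}.$$

Hence $p_3(t)<-1$ for large $t$. Since $p(t)\to x^\infty\in X^*$, we obtain $x^\infty=(1,1,-1)$. The second choice of stepsizes reverses the sign of $\eta_1-\eta_2$ and gives $x^\infty=(1,1,1)$. □

## References

[1] Attouch, H., Cabot, A. and Czarnecki, M.-O., 2018. "Asymptotic behavior of nonautonomous monotone and subgradient evolution equations", Transactions of the American Mathematical Society, Vol. 370, pp. 755-790.

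[2] Boţ, R.I. and Nguyen, D.-K., 2024. "Tikhonov regularization of monotone operator flows not only ensures strong convergence of the trajectories but also speeds up the vanishing of the residuals", arXiv:2406.00852.

[3] Cabot, A., 2005. "Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization", SIAM Journal on Optimization, Vol. 15, pp. 555-572.

[4] Chasnov, B., Ratliff, L.J., Mazumdar, E. and Burden, S.A., 2019. "Convergence analysis of gradient-based learning with non-uniform learning rates in non-cooperative multi-agent settings", arXiv:1906.00731.

[5] Cominetti, R., Peypouquet, J. and Sorin, S., 2008. "Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization", Journal of Differential Equations, Vol. 245, pp. 3753-3763.

[6] van den Dries, L. and Miller, C., 1996. "Geometric categories and o-minimal structures", Duke Mathematical Journal, Vol. 84, pp. 497-540.

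[7] Facchinei, F. and Pang, J.-S., 2003. "Finite-Dimensional Variational Inequalities and Complementarity Problems", Springer, New York.

[8] Hoffman, A.J., 1952. "On approximate solutions of systems of linear inequalities", Journal of Research of the National Bureau of Standards, Vol. 49, pp. 263-265.

[9] Hsieh, Y.-G., Antonakopoulos, K. and Mertikopoulos, P., 2021. "Adaptive learning in continuous games: optimal regret bounds and convergence to Nash equilibrium", Proceedings of the 34th Conference on Learning Theory.

[10] Iusem, A.N., Jofré, A. and Thompson, P., 2014. "Approximate projection methods for monotone stochastic variational inequalities", preprint, June 4.

[11] Iusem, A.N., Jofré, A. and Thompson, P., 2019. "Incremental constraint projection methods for monotone stochastic variational inequalities", Mathematics of Operations Research, Vol. 44, pp. 236-263; arXiv:1703.00272.

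[12] Kannan, A. and Shanbhag, U.V., 2012. "Distributed computation of equilibria in monotone Nash games via iterative regularization techniques", SIAM Journal on Optimization, Vol. 22, pp. 1177-1205.

[13] Kaper, H.G. and Kaper, T.J., 2002. "Asymptotic analysis of two reduction methods for systems of chemical reactions", Physica D, Vol. 165, pp. 66-93.

[14] Kitahara, T. and Tsuchiya, T., 2009. "Proximity of weighted and layered least squares solutions", SIAM Journal on Matrix Analysis and Applications, Vol. 31, pp. 1172-1186.

[15] Koshal, J., Nedić, A. and Shanbhag, U.V., 2013. "Regularized iterative stochastic approximation methods for stochastic variational inequality problems", IEEE Transactions on Automatic Control, Vol. 58, pp. 594-609.

[16] Lei, J., Shanbhag, U.V. and Chen, J., 2020. "Distributed computation of Nash equilibria for monotone aggregative games via iterative regularization", Proceedings of the 59th IEEE Conference on Decision and Control.

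[17] Miller, C., 1994. "Expansions of the real field with power functions", Annals of Pure and Applied Logic, Vol. 68, pp. 79-94.

[18] Polyak, B., 1987. "Introduction to Optimization", Optimization Software, New York.

[19] Robinson, S.M., 1981. "Some continuity properties of polyhedral multifunctions", Mathematical Programming Study, Vol. 14, pp. 206-214.

[20] Rockafellar, R.T. and Wets, R.J-B., 1998. "Variational Analysis", Springer, Berlin.

[21] Stewart, G.W., 1989. "On scaled projections and pseudoinverses", Linear Algebra and its Applications, Vol. 112, pp. 189-193.

[22] Tatarenko, T. and Hacker, L.W., 2026. "Tikhonov regularization for monotone v-GNE problems with non-linear constraints", arXiv:2611.36188.

[23] Todd, M.J., 1990. "A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm", Operations Research, Vol. 38, pp. 1006-1018.

[24] Vavasis, S.A. and Ye, Y., 1996. "A primal-dual interior point method whose running time depends only on the constraint matrix", Mathematical Programming, Vol. 74, pp. 79-120.

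[25] Wang, M. and Bertsekas, D.P., 2015. "Incremental constraint projection methods for variational inequalities", Mathematical Programming, Vol. 150, pp. 321-363.
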